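\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{proposition}{Proposition}

\begin{document}

\title[]{A Short Derivation of the Optimal Contract under Convex Self-Control Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This note gives a short proof of the main result of \citet{MNO19}, henceforth MNO, which describes the contract that a monopolist offers to a naive consumer whose self-control cost is convex with a single kink. The preferences descend from \citet{GP01}. Convex costs appear in \citet{FL06} and are axiomatized by \citet{NT10,NT15}. Contracts that profit from naivety are analyzed by \citet{DM04}, \citet{ES06} and \citet{HK10}. The two-offer contract with a bait goes back to \citet{ES06}. The three-offer contract, which adds a tempting decoy, is due to \citet{MNO20} for limited willpower and to MNO for convex costs.

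The argument of MNO, the only one we know of, restricts attention to three types of contract, takes their constraints to be binding, solves three implicit price equations branch by branch, and compares the resulting revenues. We keep their contract and replace these steps with a direct verification. A change of variable yields a price formula valid for every convex cost, and one chain of inequalities shows that no contract of any size charges more (Proposition~\ref{prop:price}). With a single kink, profit is then the minimum of two functions, and the four cases of their theorem can be read off (Proposition~\ref{prop:main}). No earlier result is used in either proof.

\section{The Model}

The setting is that of MNO. A finite set $X$ of alternatives carries three real functions: utility $u$, temptation $v$ and production cost $c$. A contract lists a nonempty subset of $X$, with a price $p(s)$ for each listed alternative. Given a contract, write
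\[
U(s)=u(s)-p(s),\qquad V(s)=v(s)-p(s),
\]
and call $\max V-V(s)$ the \emph{gap} of $s$, where the maximum runs over the contract.

The consumer expects to maximize $U$, so he signs exactly when some offer has $U\ge0$. Having signed, he in fact maximizes the \emph{overall utility} $U(s)-\varphi(\text{gap of }s)$. The cost $\varphi:[0,\infty)\to[0,\infty)$ is continuous, convex and strictly increasing, with $\varphi(0)=0$. As in MNO's constraints, ties go the monopolist's way: a contract \emph{sells} $x$ if it is signed and $x$ maximizes overall utility. Profit is then $p(x)-c(x)$. A contract is \emph{optimal} if it earns the most among signed contracts.

Let $e=v-u$ be \emph{excess temptation}, so that $V=U+e$ at any prices. Its minimizer $y^*$ and its maximizer $z^*$ are assumed unique.

\subsection{Finding the Optimal Contract}

The map $t\mapsto t+\varphi(t)$ is an increasing bijection of $[0,\infty)$, so we can define $d(s)\ge0$ by
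\begin{equation}\label{eq:d}
d(s)+\varphi(d(s))=e(z^*)-e(s).
\end{equation}
This is the gap at which $s$ ties with a most tempting offer $z^*$. It falls strictly as $e(s)$ rises, from $D:=d(y^*)$ to $d(z^*)=0$. Define the price list
\begin{equation}\label{eq:P}
P(s)\;=\;u(s)+\varphi(D)-\varphi(d(s))\;=\;v(s)-e(y^*)-D+d(s),
\end{equation}
where the two expressions agree by \eqref{eq:d}. At these prices,
\begin{equation}\label{eq:UV}
U(s)=\varphi(d(s))-\varphi(D),\qquad V(s)=e(y^*)+D-d(s).
\end{equation}
In particular $U(y^*)=0$, so the consumer signs any menu that is priced by $P$ and contains $y^*$. Fix an alternative $x$ to be sold. In the menus below, a repeated alternative is listed once.

\medskip
\textsc{Commitment Contract:} If $x$ is offered alone, its price is at most $u(x)$. This is below $P(x)$ unless $x=y^*$.

\medskip
\textsc{Indulging Contract:} Suppose that $\varphi$ is linear on $[0,D]$, and offer $\{x,y^*\}$ at prices $P$. By \eqref{eq:UV}, $x$ has gap $0$ and $y^*$ has gap $D-d(x)$. Both have overall utility $-\varphi(D-d(x))$, so the contract sells $x$.

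\medskip
\textsc{Compromising Contract:} For any $\varphi$, offer $\{x,y^*,z^*\}$ at prices $P$, and call this contract $C_x$. By \eqref{eq:UV}, each offer $s$ has gap $d(s)$ and hence overall utility $-\varphi(D)$. So $C_x$ sells $x$.

\medskip
\textsc{Arbitrary Contract:} Suppose that some contract sells $x$ at a price $p(x)\ge P(x)$. Take an offer $y$ with $U(y)\ge0$ and an offer $z$ that maximizes $V$; the three need not be distinct. Let $a$ and $b$ be the gaps of $x$ and $y$.

Since $x$ is chosen over $z$,
\[
\varphi(a)\le U(x)-U(z)=e(z)-e(x)-a\le e(z^*)-e(x)-a,
\]
so $a\le d(x)$ by \eqref{eq:d}. Since $V(x)\le v(x)-P(x)$ and $V(y)=U(y)+e(y)\ge e(y^*)$,
\[
b-a=V(x)-V(y)\le D-d(x).
\]
Since $x$ is chosen over $y$, we have $p(x)-u(x)\le U(y)-U(x)\le\varphi(b)-\varphi(a)$. Therefore
\begin{equation}\label{eq:chain}
\begin{aligned}
p(x)-u(x)\le\varphi(b)-\varphi(a)&\le\varphi\bigl(a+D-d(x)\bigr)-\varphi(a)\\
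&\le\varphi(D)-\varphi(d(x))=P(x)-u(x).
\end{aligned}
\end{equation}
The third inequality holds because $a\le d(x)$, and the increment of a convex function over an interval cannot fall when the interval is shifted to the right. Thus $p(x)=P(x)$, and \eqref{eq:chain} holds with equality throughout.

This equality also tells us when three offers are needed. Suppose that $x\ne y^*,z^*$, so that $0<d(x)<D$, and that $\varphi$ is not linear on $[0,D]$. Then $\varphi(t)<t\varphi(D)/D$ for $0<t<D$, whence $\varphi(D-d(x))<\varphi(D)-\varphi(d(x))$. Equality in \eqref{eq:chain} therefore rules out $a=0$. It also gives $\varphi(b)-\varphi(a)>0$. So $0<a<b$, and $z,x,y$ are distinct. We have proved the following.

\begin{proposition}\label{prop:price}
The highest price at which any contract sells $x$ is $P(x)$, and $C_x$ attains it. If $\varphi$ is linear on $[0,D]$, so does the indulging contract $\{x,y^*\}$. If $\varphi$ is not linear on $[0,D]$ and $x\ne y^*,z^*$, no contract with fewer than three offers attains it.
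\end{proposition}

The monopolist's problem is thus to maximize $\pi=P-c$ over $X$.

\subsection{Finding the Revenue Maximizing Contract when the Cost Has One Kink}

Now let $\varphi$ have slope $l$ up to a willpower level $w\ge0$ and slope $k$ beyond it:
\begin{equation}\label{eq:kink}
\varphi(t)=\max\{\,lt,\ kt-(k-l)w\,\},\qquad k>l>0.
\end{equation}
(MNO also assume $k>1>l$, which is not needed.) Put $g(s)=e(z^*)-e(s)$. The left side of \eqref{eq:d} is the larger of two increasing affine functions of $d(s)$, so $d$ is the smaller of the two corresponding solutions:
\begin{equation}\label{eq:min}
d=\min\{d_l,d_k\},\qquad d_l=\frac{g}{1+l},\qquad d_k=\frac{g+(k-l)w}{1+k}.
\end{equation}
With $\kappa=\frac{k-l}{(1+k)(1+l)}>0$, their difference is
\begin{equation}\label{eq:diff}
d_l-d_k=\kappa\,\bigl(g-(1+l)w\bigr).
\end{equation}
Substituting for $d(x)$ and $D=d(y^*)$ in the second expression of \eqref{eq:P}, and using $g(x)\le g(y^*)$, we obtain
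\begin{align}
P(x)&=\frac{u(x)+kv(x)-ke(y^*)}{1+k}
&&\text{if }(1+l)w\le g(x),\label{eq:Pk}\\
P(x)&=\frac{u(x)+lv(x)}{1+l}+\kappa e(z^*)-\frac{ke(y^*)+(k-l)w}{1+k}
&&\text{if }g(x)\le(1+l)w<g(y^*),\label{eq:Pm}\\
P(x)&=\frac{u(x)+lv(x)-le(y^*)}{1+l}
&&\text{if }g(y^*)\le(1+l)w.\label{eq:Pl}
\end{align}
In the last case $D\le w$, so $\varphi$ is linear on $[0,D]$ and the indulging contract suffices.

\subsubsection{The Optimal Contract}

For $j\in\{l,k\}$, let $x_j$ be a maximizer of $\frac{u+jv}{1+j}-c$. By \eqref{eq:P} and \eqref{eq:min},
\[
\pi=\min\{\pi_l,\pi_k\},\qquad\text{where}\quad \pi_j=v-c+d_j-e(y^*)-D.
\]
Since $v-\frac{e}{1+j}=\frac{u+jv}{1+j}$, the function $\pi_j$ differs from $\frac{u+jv}{1+j}-c$ by a constant, so $x_j$ maximizes it. The difference $\pi_l-\pi_k$ is given by \eqref{eq:diff}, and falls strictly as $e$ rises.

If $g(x_k)\ge(1+l)w$, then $\pi(s)\le\pi_k(s)\le\pi_k(x_k)=\pi(x_k)$ for all $s$, so $x_k$ maximizes $\pi$. In the same way, $x_l$ maximizes $\pi$ if $g(x_l)\le(1+l)w$.

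If neither condition holds, then $\pi(x_k)=\pi_l(x_k)$ and $\pi(x_l)=\pi_k(x_l)$. Moving from $x_k$ to any $s$ with $e(s)>e(x_k)$ strictly lowers $\pi_l-\pi_k$ and does not raise $\pi_k$. Hence
\[
\pi(s)\le\pi_l(s)<\pi_l(x_k)=\pi(x_k).
\]
Symmetrically, $e(s)<e(x_l)$ gives $\pi(s)\le\pi_k(s)<\pi_k(x_l)=\pi(x_l)$. This completes the proof of MNO's theorem.

\begin{proposition}[MNO, Proposition 1]\label{prop:main}
Let $\varphi$ be given by \eqref{eq:kink}.
\begin{enumerate}
\item If $(1+l)w\le e(z^*)-e(x_k)$, the compromising contract $C_{x_k}$ is optimal. It sells $x_k$ at the price \eqref{eq:Pk}.
\item If $e(z^*)-e(x_k)<(1+l)w<e(z^*)-e(x_l)$, a compromising contract $C_x$ is optimal, and every optimal contract sells an alternative $x$ with $e(x_l)\le e(x)\le e(x_k)$.
\item If $e(z^*)-e(x_l)\le(1+l)w<e(z^*)-e(y^*)$, the compromising contract $C_{x_l}$ is optimal. It sells $x_l$ at the price \eqref{eq:Pm}.
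\item If $e(z^*)-e(y^*)\le(1+l)w$, the indulging contract $\{x_l,y^*\}$ is optimal. It sells $x_l$ at the price \eqref{eq:Pl}.
\end{enumerate}
\end{proposition}

The same inequalities show that, in cases (1), (3) and (4), no other product is optimal when the relevant maximizer $x_j$ is unique. In cases (1)--(3), if $w>0$ and the product is neither $y^*$ nor $z^*$, then $0<w<D$, so three offers are indispensable by Proposition~\ref{prop:price}.

\medskip
We close with two topics that MNO discuss graphically. Neither is needed for the results above.

\medskip
\textsc{Efficiency:} Let $\varphi$ be any convex cost as in the model, and suppose that $u-c$ and $v-c$ have unique maximizers $x^u\ne x^v$. Adding their two optimality inequalities gives $e(x^u)<e(x^v)$. By \eqref{eq:P}, $\pi$ equals both $(u-c)-\varphi(d)$ and $(v-c)+d$, up to constants. The first form shows that $x^u$ is strictly more profitable than any alternative with smaller $e$. The second shows that $x^v$ is strictly more profitable than any with larger $e$. So every optimal product $x$ satisfies
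\[
e(x^u)\le e(x)\le e(x^v).
\]

MNO state these inequalities as strict. That can fail for finite $X$, as $X=\{x^u,x^v\}$ shows, but it holds in the smooth setting of their diagram. Let $X$ be a compact interval with $e(s)=s$, and keep menus finite, so that the proof of Proposition~\ref{prop:price} is unchanged. Suppose that $u-c$ and $v-c$ are continuous and have zero derivative at $x^u$ and $x^v$, respectively. Let $\lambda>0$ be the left derivative of $\varphi$ at $d(x^u)>0$, and let $\mu<\infty$ be its right derivative at $d(x^v)$. By \eqref{eq:d}, $\pi$ has right derivative $\lambda/(1+\lambda)>0$ at $x^u$ and left derivative $-1/(1+\mu)<0$ at $x^v$. Neither point is optimal, so both inequalities are strict.

\medskip
\textsc{Willpower:} Return to finite $X$ and the cost \eqref{eq:kink}. Put $\theta=\max\{e(z^*)-(1+l)w,\,e(y^*)\}$, which is nonincreasing in $w$. Formulas \eqref{eq:Pk}--\eqref{eq:Pl} combine into
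\begin{equation}\label{eq:markup}
P(s)-u(s)=\frac{l}{1+l}\bigl(e(s)-e(y^*)\bigr)+\kappa\bigl(\min\{e(s),\theta\}-e(y^*)\bigr).
\end{equation}
A rise in $w$ therefore weakly lowers $\pi(s)$ for every $s$, so maximal profit weakly falls. Moreover, the reduction in $\pi(s)$ is a nondecreasing function of $e(s)$, so the standard argument of \citet{Topkis78} applies. Among optimal products, select one with the largest $e$. If the product selected at a higher $w$ had strictly larger $e$ than the one selected at a lower $w$, it would also be optimal at the lower $w$, contradicting the selection.

Hence the excess temptation of the selected product is nonincreasing in $w$, and by \eqref{eq:markup} the consumer's utility $u-P$ is nondecreasing in $w$. That utility stays negative at every level of willpower unless the product is $y^*$.

\end{document}
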